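\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]

\newcommand{\setT}{\mathcal{T}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\Infl}{\mathrm{infl}}
\newcommand{\infl}{y_{\Infl}}
\newcommand{\MI}{M_{\Infl}}
\newcommand{\kI}{k_{\Infl}}
\newcommand{\UI}{U_{\Infl}}
\newcommand{\mI}{\mu_{\Infl}}
\newcommand{\mIopt}{\mu^*_{\Infl}}
\newcommand{\mInew}{\tilde{\mu}_{\Infl}}
\newcommand{\para}[1]{\vspace{0.05in}\indent{\it #1}:}

\title{A Short Proof that the Price of Influence Vanishes\\
in Large Communities with a Large Influencer Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su and Marbach model a social media community as a content market in which
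producers choose topics to attract the attention of a single influencer. Their
main result is that the best Nash equilibrium of this market maximizes social
welfare, provided that the community is large and the influencer's rate budget
exceeds a suitable multiple of the community size. We give a short,
self-contained proof under the same assumptions. It uses one lemma, and no
auxiliary game or Lagrange multipliers. The proof also gives explicit constants
and shows that, for a fixed consumer budget, the influencer's budget only has to
exceed a threshold that is independent of the community size.
\end{abstract}

\section{Introduction}

Why should producers who try to please one influencer end up creating the content
that is best for a whole community? Each producer reacts to a single signal, the
attention of the influencer, while the welfare of the community depends on the
interests of all of its members.

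Su and Marbach~\cite{SM24} study this question in a content market with limited
attention. Each of $N$ community members divides a rate budget $M$ between the
influencer, the other members, and outside sources. The influencer divides a
budget $\MI$ between the members. Each member also picks a topic to write about,
so as to be followed by the influencer at the highest possible rate. The
\emph{price of influence} is the gap between the optimal social welfare and the
welfare of the best Nash equilibrium. The main result of~\cite{SM24}
(Proposition~5 there) says that for every $M$ there are constants $N_0$ and $\kI$
such that this gap is zero whenever $N>N_0$ and $\MI>N\kI$.

The proof in~\cite{SM24} introduces an auxiliary ``proxy game'', characterizes
the equilibria of three games by their optimality conditions, and shows that the
three sets of equilibria coincide. It takes five appendices and more than twenty
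lemmas. In this paper we instead take one welfare-maximizing allocation and check
that it is an equilibrium. For the influencer and the consumers this is
immediate. For the producers it follows from two observations.

\para{Total Support of the Influencer}
The influencer does at least as well as it would by splitting its budget evenly.
When $N$ and $\MI$ are large, this forces the total support that it gives to
producers to be large. A consumer then gains by moving any rate from a producer
to the influencer, so nobody follows a producer directly.

\para{Deviations by Content Producers}
Without direct following, the welfare obtained inside the community equals the
influencer's objective. At a social optimum, a producer and the influencer
therefore cannot raise this objective even by moving together. As we show, a
topic that is worth less to the influencer does not attract more attention, and
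any other topic leaves the influencer's allocation unchanged.

\vspace{0.05in}
In summary, under the modeling assumptions of~\cite{SM24} we obtain their main
result in full. Moreover, any $\kI>0$ can be used, $N_0$ is explicit, and the
requirement $\MI>N\kI$ can be relaxed to $\MI\ge N_0\kI$.

Section~\ref{sec:related} reviews earlier work and the ideas that we borrow.
Sections~\ref{sec:model} and~\ref{sec:game} define the model and the game.
Section~\ref{sec:results} states the results, Section~\ref{sec:discussion}
discusses them, and Section~\ref{sec:conclusion} concludes. The complete proofs
are in Appendices~\ref{app:optimum} and~\ref{app:main}.

\section{Related Work}\label{sec:related}

We first compare our argument with the original one, and then name the standard
techniques on which it rests.

\subsection{Social Support and Influencers}

The model and the theorem are due to Su and Marbach~\cite{SM24}, and theirs is
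the only earlier proof that we know of. We share two ideas with it. First, social
welfare serves as a potential function for the influencer and the consumers.
Second, direct following is ruled out by comparing the marginal utility of one
producer with that of the influencer~\cite[Appendix~G]{SM24}.

The arguments differ in how they reach this comparison and in what they do with
it. Su and Marbach first establish a lower bound on the rate from every consumer
to the influencer, and then on the rate from the influencer to every producer. We
bound a single sum. They handle the producers through the Lagrange multiplier of
the influencer's problem~\cite[Appendix~D]{SM24}, whereas we compare objective
values. No result of~\cite{SM24} is used in our proofs.

An earlier paper by the same authors~\cite{SM22} studies a related potential game
between a core agent and periphery agents. Topics are fixed in that game, so the
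producers' incentives do not arise.

\subsection{Potential Games and Comparative Statics}

The principle that a maximizer of a potential function is a Nash equilibrium is
standard; see Monderer and Shapley~\cite{MS96}. It does not settle our question,
because welfare is not a potential function for producers who compete for the
influencer's attention.

For the producers we add the optimality inequalities of two maximization problems
that differ in one parameter. This revealed-preference argument is a standard
device in monotone comparative statics; see Topkis~\cite{Topkis} for the general
theory and Border~\cite{Border} for an elementary account. We write out the one
line of it that we need.

\section{Mathematical Model}\label{sec:model}

This section restates the model of~\cite{SM24}. There is one influencer $\infl$
and a set $C$ of $N\ge2$ community members, each of whom is both a content
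consumer and a content producer. Sums over $y$ and $z$ range over $C$.

\subsection{Topics and Interests of Community Members}

Topics form a metric space $(\setT,d)$, and each member is identified with its
main interest in $\setT$. Producer $z$ chooses a topic $x(z)\in\setT$, and we
write $X=(x(z))_{z\in C}$. An item created by $z$ interests consumer $y$ with
probability
\[
B(z|y)=g\bigl(d(x(z),z)\bigr)\,f\bigl(d(x(z),y)\bigr).
\]

\begin{assumption}\label{ass:topics}
The space $\setT$ is non-empty and compact, and $f,g:[0,\infty)\to[0,1]$ are
continuous and strictly decreasing.
\end{assumption}

The space $\setT$ is also taken to be convex in~\cite{SM24}, which we do not
need. Let $D$ be the diameter of $\setT$ and put $\beta=f(D)g(D)$. Since
$f(D)>f(D+1)\ge0$, and likewise for $g$, we have
\begin{equation}\label{eq:beta}
0<\beta\le B(z|y)\le1 .
\end{equation}

\subsection{Following Rates}

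The influencer follows producer $z$ at rate $\mI(z)\ge0$, subject to
$\sum_z\mI(z)\le\MI$. Consumer $y$ follows producer $z\ne y$ at rate $\mu(z|y)$,
the influencer at rate $\mu(\infl|y)$, and outside sources at rate $\lambda(y)$.
These rates are non-negative and satisfy
\[
\mu(\infl|y)+\lambda(y)+\sum_{z\ne y}\mu(z|y)\le M .
\]
Both budgets $\MI$ and $M$ are positive. We collect the rates of consumer $y$ in
a vector $\Lambda(y)$ and write $\Lambda=(\Lambda(y))_{y\in C}$. The allocations
$\Omega=(\mI,\Lambda,X)$ that meet these constraints form a compact set $\setS$.

\subsection{Content Consumption Utility}

Content from a source that is followed at rate $\mu$ is discounted by a factor
$\theta(\mu)$.

\begin{assumption}\label{ass:theta}
On $[0,\infty)$, the function $\theta$ is continuously differentiable, strictly
increasing and strictly concave, with $\theta(0)=0$ and
$\lim_{\mu\to\infty}\theta(\mu)=1$.
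\end{assumption}

In particular, $\theta'(0)$ is finite and
$\theta'(M)\ge\theta(M+1)-\theta(M)>0$, so we may define
\[
L=\theta'(0)/\theta'(M).
\]
Given positive constants $r_p$, $r_0$ and $B_0$, the utility of consumer $y$ is
\begin{equation}\label{eq:consumer}
U_{c,y}=r_p\sum_{z\ne y}
\Bigl[\theta(\mI(z))\,\theta(\mu(\infl|y))+\theta(\mu(z|y))\Bigr]B(z|y)
+r_0B_0\,\theta(\lambda(y)),
\end{equation}
and the social welfare is $\Phi(\Omega)=\sum_y U_{c,y}$.

\section{Game with Imperfect Information}\label{sec:game}

We now give the objectives of the three types of agents, again
following~\cite{SM24}.

\subsection{Optimal Rate Allocation by Influencer}\label{ssec:influencer}

Within its budget, the influencer maximizes the social support of its followers,
\begin{equation}\label{eq:influencer}
\UI(\mI|\Lambda,X)=r_p\sum_z\gamma(z)\,\theta(\mI(z)),
\qquad\text{where}\quad
\gamma(z)=\sum_{y\ne z}\theta(\mu(\infl|y))\,B(z|y).
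\end{equation}
If some consumer follows the influencer at a positive rate, then this problem has
a unique solution. Indeed, a solution exists by compactness. Some weight
$\gamma(z)$ is positive, so every solution gives rate zero to the producers of
weight zero, and the objective is strictly concave in the remaining rates. If
nobody follows the influencer, then the objective is identically zero, and the
tie is broken as in~\cite[Assumption~4]{SM24}.

\begin{assumption}\label{ass:tie}
If $\mu(\infl|y)=0$ for all $y\in C$, then the influencer chooses the rate
$\MI/N$ for every producer.
\end{assumption}

In both cases we denote the influencer's choice by $\mIopt(\Lambda,X)$, and its
entry for producer $z$ by $\mIopt(z|\Lambda,X)$.

\subsection{Optimal Decisions by Content Consumers and Producers}

Consumer $y$ chooses $\Lambda(y)$ to maximize $U_{c,y}$ within its budget, taking
$\mI$ and $X$ as given. Producer $z$ chooses a topic to maximize the social
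support $\theta(\mI(z))$ that it receives from the influencer, anticipating the
influencer's response. We write $X_{\{z,x\}}$ for the vector obtained from $X$ by
replacing $x(z)$ with $x$.

\subsection{Nash Equilibrium}

\begin{definition}\label{def:NE}
An allocation $(\mI,\Lambda,X)\in\setS$ is a Nash equilibrium of the game with
imperfect information if
\begin{enumerate}
\item $\mI=\mIopt(\Lambda,X)$,
\item for every $y\in C$, the vector $\Lambda(y)$ maximizes $U_{c,y}$ given $\mI$
and $X$, and
\item for every $z\in C$ and $x\in\setT$, we have
$\theta\bigl(\mIopt(z|\Lambda,X_{\{z,x\}})\bigr)\le\theta(\mI(z))$.
\end{enumerate}
\end{definition}

\section{Results on Efficiency of Nash Equilibrium}\label{sec:results}

We first give a condition under which social optima are equilibria, and then
deduce the theorem of Su and Marbach.

\subsection{Social Optimum as a Nash Equilibrium}\label{ssec:optimum}

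By a \emph{social optimum} we mean a maximizer $(\mI,\Lambda,X)$ of $\Phi$ on
$\setS$ with $\mI=\mIopt(\Lambda,X)$. A social optimum always exists. The
continuous function $\Phi$ has a maximizer on the compact set $\setS$, and
replacing $\mI$ by $\mIopt(\Lambda,X)$ cannot lower $\Phi$, because $\Phi-\UI$
does not depend on $\mI$.

\begin{prop}\label{prop:optimum}
Let Assumptions~\ref{ass:topics}--\ref{ass:tie} hold, and suppose that
\begin{equation}\label{eq:condition}
\beta^2\,(N-1)\,\theta(\MI/N)>1+L .
\end{equation}
Then every social optimum is a Nash equilibrium of the game with imperfect
information.
\end{prop}

Appendix~\ref{app:optimum} contains the proof.

\subsection{Efficiency in Large Communities}

Condition~\eqref{eq:condition} holds once $N$ and $\MI$ are both large. This
gives the main result.

\begin{prop}\label{prop:main}
Let Assumptions~\ref{ass:topics}--\ref{ass:tie} hold. Fix a consumer budget $M>0$
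and any $\kI>0$, and set
\[
N_0=1+\left\lceil\frac{1+L}{\beta^2\,\theta(\kI)}\right\rceil .
\]
Suppose that $N>N_0$ and $\MI\ge N_0\kI$, as is the case in particular when
$N>N_0$ and $\MI>N\kI$. Then the game with imperfect information has a Nash
equilibrium of highest welfare, and every such equilibrium $\Omega^*_{\Infl}$
satisfies
\[
\Phi(\Omega^*_{\Infl})=\max_{\Omega\in\setS}\Phi(\Omega).
\]
\end{prop}

Appendix~\ref{app:main} contains the proof. The case $\MI>N\kI$ is Proposition~5
of~\cite{SM24}, where the right-hand side is written $\Phi(\Omega^*(\MI,M))$.

\section{Discussion of Results}\label{sec:discussion}

\subsection{Role of Influencer}

The proof never needs to know which producers the influencer follows. By
Eq.~\eqref{eq:beta}, the value of the influencer to every consumer is bounded
below in terms of one number, the total support $\sum_z\theta(\mI(z))$. The
argument for the producers then applies whether or not the deviating producer is
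followed. This is why no lower bounds on individual rates are needed, and why the
influencer's budget does not have to grow with the community.

\subsection{Price of Influence}

The thresholds in Proposition~\ref{prop:main} depend only on $\beta$, $\theta$,
$M$ and the chosen $\kI$. They do not depend on the location of the members in
$\setT$, or on the constants $r_p$, $r_0$ and $B_0$.

Like the original theorem, Proposition~\ref{prop:main} concerns the best
equilibrium. The original proof passes through the intermediate statement that,
for large $N$ and large $\MI/N$, the games with perfect and imperfect information
have the same equilibria. We neither use nor reprove that statement.

\section{Conclusion}\label{sec:conclusion}

We have given a direct proof that, in the model of Su and Marbach, the price of
influence is zero when the community and the influencer's budget are both large
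enough. Two questions lie outside the argument. One is how large the price of
influence can be when consumers do follow producers directly. The other, also
raised in~\cite{SM24} for the game with perfect information, is when the
interactions in a community converge to an efficient equilibrium.

\appendix

\section{Proof of Proposition~\ref{prop:optimum}}\label{app:optimum}

This appendix shows that, under Condition~\eqref{eq:condition}, every social
optimum is a Nash equilibrium. We first rule out direct following, and then check
the three parts of Definition~\ref{def:NE}.

\subsection{Preliminary Result}

\begin{lemma}\label{lemma:direct}
Let Assumptions~\ref{ass:topics}--\ref{ass:tie} and
Condition~\eqref{eq:condition} hold. If $(\mI,\Lambda,X)\in\setS$ satisfies
parts~1 and~2 of Definition~\ref{def:NE}, then $\mu(z|y)=0$ for all $y\in C$ and
$z\ne y$.
\end{lemma}

\begin{proof}
Put $S=\sum_z\theta(\mI(z))$ and $A=\sum_y\theta(\mu(\infl|y))$. We claim that
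\begin{equation}\label{eq:total}
S\ge\beta\,(N-1)\,\theta(\MI/N).
\end{equation}
If $A=0$, then $S=N\theta(\MI/N)$ by Assumption~\ref{ass:tie}, and the claim
holds. Let $A>0$. By Eq.~\eqref{eq:beta}, the weights in
Eq.~\eqref{eq:influencer} satisfy $\gamma(z)\le A$ and
$\sum_z\gamma(z)\ge\beta(N-1)A$. Since $\mI$ is at least as good for the
influencer as the even split,
\[
AS\;\ge\;\sum_z\gamma(z)\,\theta(\mI(z))
\;\ge\;\sum_z\gamma(z)\,\theta(\MI/N)
\;\ge\;A\,\beta\,(N-1)\,\theta(\MI/N).
\]
Dividing by $A$ proves the claim.

Now fix a consumer $y$. By Eq.~\eqref{eq:beta}, the bound $\theta\le1$,
Eq.~\eqref{eq:total} and Condition~\eqref{eq:condition},
\[
W:=\sum_{z\ne y}\theta(\mI(z))\,B(z|y)\;\ge\;\beta S-1\;>\;L .
\]
Suppose that $c=\mu(z|y)>0$ for some $z\ne y$, and let $b=\mu(\infl|y)$, so that
$b+c\le M$. Moving the rate $c$ from $z$ to the influencer respects the budget.
By Eq.~\eqref{eq:consumer} and the concavity of $\theta$, it changes $U_{c,y}$ by
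\[
r_p\Bigl[W\bigl(\theta(b+c)-\theta(b)\bigr)-B(z|y)\,\theta(c)\Bigr]
\;\ge\;r_p\,c\,\bigl[W\theta'(M)-\theta'(0)\bigr]\;>\;0 .
\]
This contradicts the optimality of $\Lambda(y)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:optimum}}

Let $(\mI,\Lambda,X)$ be a social optimum. Part~1 of Definition~\ref{def:NE}
holds by definition. Part~2 holds because $\Lambda(y)$ enters $\Phi$ only through
the term $U_{c,y}$. By Lemma~\ref{lemma:direct}, all direct rates in $\Lambda$
are zero. Hence, for every rate vector $\nu$ of the influencer and every topic
vector $\tilde X$,
\begin{equation}\label{eq:aligned}
\Phi(\nu,\Lambda,\tilde X)
=\UI(\nu|\Lambda,\tilde X)+r_0B_0\sum_y\theta(\lambda(y)).
\end{equation}

To check part~3, fix a producer $z$ and a topic $x$. Let $\tilde X=X_{\{z,x\}}$
and $\mInew=\mIopt(\Lambda,\tilde X)$. We must show that
$\theta(\mInew(z))\le\theta(\mI(z))$. Write $U=\UI(\cdot|\Lambda,X)$ and
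$\tilde U=\UI(\cdot|\Lambda,\tilde X)$, so that $\mI$ maximizes $U$ and $\mInew$
maximizes $\tilde U$ over the same set. The topic of $z$ affects only the weight
$\gamma(z)$ in Eq.~\eqref{eq:influencer}, so there is a real number $\delta$ with
\[
\tilde U(\nu)=U(\nu)+\delta\,\theta(\nu(z))\qquad\text{for all }\nu .
\]

If $\delta<0$, then the required inequality follows from
\[
\delta\,\bigl[\theta(\mInew(z))-\theta(\mI(z))\bigr]
=\bigl[\tilde U(\mInew)-\tilde U(\mI)\bigr]+\bigl[U(\mI)-U(\mInew)\bigr]
\;\ge\;0 .
\]

If $\delta\ge0$, then
\[
\tilde U(\mI)\;\ge\;U(\mI)\;\ge\;\tilde U(\mInew),
\]
where the second inequality follows from Eq.~\eqref{eq:aligned} and
$\Phi(\mI,\Lambda,X)\ge\Phi(\mInew,\Lambda,\tilde X)$. Thus $\mI$ also maximizes
$\tilde U$. If some consumer follows the influencer, this maximizer is unique by
Section~\ref{ssec:influencer}. Otherwise $\mI$ and $\mInew$ are both the even
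split, by Assumption~\ref{ass:tie}. Either way $\mInew=\mI$, and part~3 holds.
\qed

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

Let $N>N_0$ and $\MI\ge N_0\kI$. Since $\theta$ is increasing and concave with
$\theta(0)=0$, we have
$\theta(\MI/N)\ge\theta(N_0\kI/N)\ge(N_0/N)\,\theta(\kI)$. Therefore
\[
\beta^2(N-1)\,\theta(\MI/N)
\;\ge\;\beta^2\Bigl(N_0-\frac{N_0}{N}\Bigr)\theta(\kI)
\;>\;\beta^2(N_0-1)\,\theta(\kI)\;\ge\;1+L ,
\]
which is Condition~\eqref{eq:condition}. A social optimum exists by
Section~\ref{ssec:optimum}, and it is a Nash equilibrium by
Proposition~\ref{prop:optimum}. As every Nash equilibrium lies in $\setS$, the
highest equilibrium welfare is attained and equals
$\max_{\Omega\in\setS}\Phi(\Omega)$.
\qed

\end{document}
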